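# Bayes-Optimal Multicategory Distance Weighted Discrimination under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized distance weighted discrimination (DWD) charges a large margin $u$ a loss of order $u^{-q}$, and Fisher consistency gives no guidance on $q$. We show that for linear classifiers with $K\ge3$ categories, the tails of the data determine this exponent. Consider equally likely multivariate $t$ classes with $\nu$ degrees of freedom and a common scatter matrix. For $\nu>2$, we construct a convex Lipschitz loss with $q=\nu/2-1$ whose linear population minimizer is exactly the Bayes rule, for every $K$, dimension and arrangement of the classes. Conversely, a symmetric Lipschitz large-margin loss with any other rate of decay misses the Bayes rule for almost every arrangement. This applies to multinomial logistic regression and the standard multicategory support vector machines. A transition occurs at $\nu=2$: the least number of linear scores needed by a calibrated convex Lipschitz method with convex decision regions is $K-1$ for $\nu>2$ and $K(K-1)/2$ for $1<\nu\le2$. With a sparse group lasso penalty, the new loss attains excess classification error of order $s\log(p)/N$, even when the covariates have no third moment.

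**Keywords:** multicategory classification; DWD; Bayes consistency; heavy tails; one-versus-one; sparse group lasso

## 1. Introduction

Linear classifiers for high-dimensional data are usually fitted by minimizing a convex loss. The support vector machine (SVM) uses a loss that vanishes at large margins, logistic regression uses one that decays exponentially, and distance weighted discrimination (DWD) [1] uses one that decays polynomially. The generalized DWD loss (see [2]) is

$$\phi_q(u)=\begin{cases}1-u,&u\le Q,\\(1-Q)(Q/u)^q,&u>Q,\end{cases}\qquad Q=\frac q{q+1},\quad q>0.\tag{1}$$

With $K\ge3$ categories, one can fit $K(K-1)/2$ binary classifiers in a one-versus-one (OVO) scheme, or fit $K$ scores that sum to zero in a single problem. The second strategy underlies the multicategory SVMs [3–5] and multicategory DWD [6,7]. Su et al. [8] studied a sparse linear version, multicategory generalized DWD (MgDWD). They showed that its loss is Fisher consistent and gave an error bound for estimating its linear population minimizer. They also raised the question of an optimal $q$, noting that the dependence of this minimizer on $q$ is hard to describe. Their results leave open whether the minimizer is a good classifier.

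Fisher consistency [9,10] cannot settle these questions, since it concerns minimization over all measurable functions. Over linear functions, a Fisher consistent loss can fail on separable data [11], and slight misspecification can destroy consistency [12]. General bounds for restricted classes contain a gap term that need not vanish [13], and the finite-dimensional case is noted as unresolved in [14].

The binary case is better understood. For two equally likely elliptical classes with common scatter, symmetry makes the usual convex margin losses recover the Bayes hyperplane (see [15–17] for versions of this fact). However, the scale of the fitted score depends on the distance between the classes. This is harmless for $K=2$. For $K\ge3$, the identity $(f_1-f_2)+(f_2-f_3)=f_1-f_3$ forces all pairs to share one scale. Logistic regression achieves this for Gaussian classes because its link is correct. For multivariate $t$ classes the Bayes rule is still linear, but no fixed link is correct. To our knowledge, it was not known whether a single sum-to-zero convex loss can recover the Bayes rule in this model.

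This paper makes four contributions. First, for $\nu>2$ degrees of freedom, we construct such a loss, and it has a DWD tail with $q=\nu/2-1$. Second, we prove that this tail is necessary. Third, we determine how many linear scores are needed for every $\nu>1$, and show that OVO uses the fewest possible when the variance is infinite. Fourth, we prove that the penalized estimator reaches the Bayes error in ultra-high dimensions.

Section 2.1 describes the model. Sections 2.2 and 2.3 contain the population results, and Section 2.4 treats estimation. Section 3 gives analytical examples. The theorems are proved in Appendix A.

## 2. Methodology

### 2.1. Model Setup

Fix $K\ge3$ and $1<\nu<\infty$. The label $y$ is uniform on $\{1,\dots,K\}$, and

$$X=\mu_y+\sqrt W\,\Sigma^{1/2}Z\in\mathbb R^p,\qquad Z\sim N(0,I_p),\quad \nu/W\sim\chi^2_\nu .\tag{2}$$

Here $y,W,Z$ are independent, $\Sigma$ is positive definite and the $\mu_k$ are distinct. We write $\mathbb E_k$ for expectation given $y=k$. Let $P=I_K-K^{-1}\mathbf 1\mathbf 1^\top$ be the projection onto $\mathscr V=\{f\in\mathbb R^K:\mathbf 1^\top f=0\}$, and let $e_k$ denote the standard basis vectors. The Bayes rule selects the largest coordinate of the affine map

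$$\eta(x)=-\tfrac12P\big\{(x-\mu_k)^\top\Sigma^{-1}(x-\mu_k)\big\}_{k=1}^K\in\mathscr V .$$

An affine map $f:\mathbb R^p\to\mathscr V$ is called *Bayes* if, almost surely, $f(X)$ has a unique largest coordinate and that coordinate is the Bayes label.

Let $D_{jk}=(\mu_j-\mu_k)^\top\Sigma^{-1}(\mu_j-\mu_k)$. The model is *nondegenerate* if the $\mu_k$ are affinely independent. The matrices $D$ of nondegenerate models are the symmetric matrices with zero diagonal for which $-PDP$ is positive definite on $\mathscr V$. They form an open convex cone $\mathscr D\subset\mathbb R^{K(K-1)/2}$.

A loss is a collection of functions $\ell_1,\dots,\ell_K$ on $\mathscr V$, and its population risk is

$$\mathcal L(f)=\mathbb E\,\ell_y\{f(X)\}.$$

Minimizers are always taken over affine maps. MgDWD corresponds to $\ell_k(f)=\phi_q(f_k)$.

### 2.2. Population Classifiers and the Optimal Exponent

Our first result gives one loss that works for all arrangements of the classes.

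**Theorem 1.** *Let $\nu>2$ and $q=\nu/2-1$. There is a convex, decreasing, continuously differentiable function $\psi_\nu:\mathbb R\to(0,\infty)$, depending only on $\nu$, with*

$$\lim_{u\to-\infty}\psi_\nu'(u)=-1\qquad\text{and}\qquad\lim_{u\to\infty}u^q\psi_\nu(u)\in(0,\infty),$$

*that has the following property. For every $K$, $p$, $\Sigma$ and $\mu_1,\dots,\mu_K$ in (2), the population risk of*

$$\ell_k(f)=\sum_{j\ne k}\psi_\nu(f_k-f_j)\tag{3}$$

*has the unique minimizer $f^*=(2/\nu)\eta$.*

The pairwise form (3) is standard [3,9]. The new ingredient is $\psi_\nu$, which is defined by (A1) and (A4).

**Remark 1.** *Let $T$ have density proportional to $(1+t^2)^{-(\nu+1)/2}$, and put $h(u)=-u\psi_\nu'(u)$. Every pair of classes has optimal scale $2/\nu$ precisely when*

$$\mathbb E\,h(a+2\sqrt a\,T)=0\quad\text{for all }a>0.\tag{4}$$

*The Student density is the Poisson kernel of a degenerate elliptic equation on a half-plane (cf. [18,19]), so (4) asks for a solution that vanishes on a parabola. We find one by separating variables in parabolic coordinates. The main difficulty is to make the resulting loss convex, Lipschitz and bounded below.*

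For the converse, we consider all losses that satisfy the following conditions.

(C1) Each $\ell_k$ is convex, Lipschitz and nonconstant, with $\inf\ell_k=0$.

(C2) The loss is unchanged when the same permutation is applied to the label and to the scores.

(C3) The function $\ell_1$ is bounded above on some open cone containing $Pe_1$.

Condition (C3) is the large-margin property: confident correct predictions are not heavily penalized. No smoothness or additive structure is assumed. We measure the tail of the loss by $\Psi(u)=\ell_1(uPe_1)$, its value when the correct score exceeds every other score by $u$.

**Theorem 2.** *Let $\nu>1$ and $K\ge3$. Under (C1) and (C2), exactly one of the following holds.*

*(i) For Lebesgue-almost every $D\in\mathscr D$, no minimizer of $\mathcal L$ is Bayes.*

*(ii) There is a constant $t_0>0$ such that $t_0\eta$ minimizes $\mathcal L$ in every nondegenerate model.*

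*If (ii) and (C3) hold, then $\nu>2$, and there are $c,C>0$ such that for all large $u$,*

$$c\,u^{-q}\le\Psi(u)\le C\,u^{-q},\qquad q=\nu/2-1.\tag{5}$$

**Remark 2.** *The loss (3) satisfies (C1)–(C3), so the exponent $\nu/2-1$ is both attainable and forced. The standard DWD exponent $q=1$ corresponds to four degrees of freedom. No loss satisfying (C1)–(C3) falls under (ii) for two different values of $\nu$.*

### 2.3. The Number of Scores

We now allow any number of scores and drop (C2) and (C3). A *scheme with $r$ scores* consists of convex Lipschitz losses $\ell_k:\mathbb R^r\to[0,\infty)$ and pairwise disjoint open convex decision regions $\mathscr C_k\subset\mathbb R^r$ such that

$$\inf_{\mathbb R^r\setminus\mathscr C_k}\ell_k>\inf_{\mathbb R^r}\ell_k,\qquad k=1,\dots,K.\tag{6}$$

Condition (6) is classification calibration [10], required only for noiseless labels. Convex regions cover argmax decoding, Euclidean nearest-codeword decoding, and the OVO rule that selects the class winning all its comparisons.

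A scheme is *Bayes consistent* if, in every nondegenerate model, some affine minimizer $F:\mathbb R^p\to\mathbb R^r$ of $\mathcal L$ almost surely places $F(X)$ in the region of the Bayes label.

**Theorem 3.** *Let $K\ge3$. The least number of scores in a Bayes consistent scheme is*

$$r^*(K,\nu)=\begin{cases}K-1,&\nu>2,\\K(K-1)/2,&1<\nu\le2.\end{cases}$$

*The first value is attained by (3). The second is attained by OVO generalized DWD with any exponent.*

**Remark 3.** *When scores may be arbitrary measurable functions, $K-1$ scores suffice for all distributions [20]. Theorem 3 shows that linear scores can require quadratically many, although the Bayes rule itself is described by $K-1$ linear functions.*

### 2.4. Estimator Consistency

Write $f_k(x)=a_k+b_k^\top x$, collect the coefficients in $\vartheta$, and let $\beta_j\in\mathbb R^K$ contain the slopes of variable $j$. Given $N$ independent observations from (2), we combine the loss (3) with the sparse group lasso penalty used in [8]:

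$$\hat\vartheta\in\operatorname*{argmin}_{\sum_ka_k=0,\ \sum_kb_k=0}\ \frac1N\sum_{i=1}^N\ell_{y_i}\{f(X_i)\}+\lambda\sum_{j=1}^p\big\{\tau\|\beta_j\|_1+(1-\tau)\|\beta_j\|_2\big\},\tag{7}$$

where $\tau\in[0,1]$ and $p\ge2$. Let $\vartheta^*$ be the coefficients of $(2/\nu)\eta$, and let $\mathrm{Err}$ denote misclassification probability. We make two assumptions.

(B1) For some $M\ge1$, the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$, $\|\mu_k\|_2\le M$, and $D_{jk}\ge M^{-1}$ for $j\ne k$.

(B2) The Bayes score $\eta$ depends on at most $s$ variables.

**Theorem 4.** *Let $\nu>2$, and assume (B1) and (B2). There are $c_0,C_0,C>0$, depending only on $(K,\nu,M)$, with the following property. Let $\epsilon\in(0,1)$ and $\lambda=C_0\epsilon^{-1}\sqrt{\log(p)/N}$, and suppose that $s\lambda^2\le c_0$. Then, with probability at least $1-\epsilon$, problem (7) has a solution, and every solution satisfies*

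$$\|\hat\vartheta-\vartheta^*\|_2^2+\mathrm{Err}(\hat f)-\mathrm{Err}(\eta)\le C\,\frac{s\log p}{\epsilon^2N}.$$

**Remark 4.** *Compared with [8], sparsity is assumed of the Bayes rule, the conclusion concerns classification error, and the covariates are not sub-Gaussian. The order $s\log(p)/N$ is the one known to be optimal for sparse Gaussian discriminant analysis [21]. Given Theorem 1, the proof follows the localization method of [22].*

**Remark 5.** *The population results extend to unequal class probabilities if each class is weighted by its inverse probability and error is measured with the same weights. The negative results concern convex risk minimization and do not restrict plug-in rules. We do not know whether Theorem 1 extends to all normal scale mixtures with finite variance.*

## 3. Examples

### 3.1. Standard Losses

**Corollary 1.** *For every $\nu>1$ and $K\ge3$, alternative (i) of Theorem 2 holds for multinomial logistic regression, for the SVMs of [3–5], and for MgDWD with any $q>0$.*

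**Proof.** All these losses satisfy (C1)–(C3). The function $\Psi$ decays exponentially for the logistic loss and eventually vanishes for the SVMs, so (5) fails.

For MgDWD, suppose that (ii) holds, so that $\nu>2$. Take all $D_{jk}=2\rho^2$. Given $y=1$, the score $f_1=t_0\eta_1(X)$ has the form $c_1\rho^2+c_2\rho T$ with $c_1,c_2>0$. Optimality of the scale requires $\mathbb E_1\{f_1\phi_q'(f_1)\}=0$. Since $\phi_q'=-1$ on $(-\infty,Q]$, this gives

$$c_1\rho^2=\mathbb E_1\big[f_1\{1+\phi_q'(f_1)\}\big]\le Q^{-1}\mathbb E_1\big[f_1^2\mathbb 1\{f_1>Q\}\big]=o(\rho^2)\quad\text{as }\rho\to0,$$

a contradiction. □

Thus the correct tail is not sufficient: the shape of the loss near zero also matters.

Symmetric designs can hide this failure. Suppose that $\Sigma=I$, $\sum_k\mu_k=0$ and all $\|\mu_k\|_2$ are equal, as in the regular polygon design of [8]. Take $f_k(x)=c\mu_k^\top x$ with the best $c>0$. By symmetry, the MgDWD risk has zero gradient in each $b_k$ and the same derivative in each $a_k$. This Bayes classifier is therefore a minimizer under the sum-to-zero constraint, for every $q$.

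### 3.2. A Closed-Form Loss

If the loss need not be Lipschitz or bounded below, (4) has an elementary solution. For $\nu\ge2$, define $\psi$ by

$$\psi'(u)=-\frac{1-(1-u)_+^{\nu/2}}{u}.$$

It is convex because the numerator is concave and vanishes at zero. Lemma A1 with $U(a,z)=1-z^{\nu/2}$ gives (4), and Lemma A3 then shows that $(2/\nu)\eta$ minimizes the corresponding pairwise risk. At $\nu=2$, we have $\psi'(u)=\lim_{q\to0}\phi_q'(Qu)$. At the transition, the matched loss is therefore generalized DWD with exponent zero, which is unbounded below.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that may change between occurrences.

### Appendix A.1. Proof of Theorem 1

Put $\alpha=\nu/2$, $q=\alpha-1$ and $\mathcal M_z=z\partial_z^2-q\partial_z$.

**Lemma A1.** *Let $U$ be continuous on $[0,\infty)^2$ and twice continuously differentiable in its interior. Suppose that $(\mathcal M_a+\mathcal M_z)U=0$ and $|U(a,z)|\le C(1+a+z)^\alpha$. Set $h(u)=U\{(u-1)_+,(1-u)_+\}$. Then*

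$$U(a,z)=\mathbb E\,h(1+a-z+2\sqrt{az}\,T).$$

*In particular, (4) holds if $U(a,1)=0$ for all $a$.*

**Proof.** With $x=1+a-z$ and $w=2\sqrt{az}$, the chain rule gives

$$\mathcal M_a+\mathcal M_z=(a+z)\Big\{\partial_x^2+\partial_w^2+\frac{1-\nu}w\partial_w\Big\}.$$

The operator in braces annihilates $w^\nu\{(u-x)^2+w^2\}^{-(\nu+1)/2}$, which is a constant multiple of the density of $x+wT$ at $u$. Hence $H(a,z)=\mathbb Eh(x+wT)$ solves the same equation as $U$. It is continuous on the closed quadrant, equals $U$ on the boundary, and is $O\{(1+a+z)^\alpha\}$.

Fix $\gamma\in(\alpha,\nu)$. The function $H_0=\mathbb E|a-z+wT|^\gamma$ is another solution. It is continuous, homogeneous of degree $\gamma$ and positive away from the origin, so $H_0\ge c(a+z)^\gamma$. For $\epsilon>0$, the functions $\pm(U-H)-\epsilon H_0$ are nonpositive on the boundary and tend to $-\infty$ at infinity. By the strong maximum principle, they are nonpositive everywhere. Letting $\epsilon\to0$ gives $U=H$. □

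Now let $q>0$. For $\sigma\ge0$, let $\Phi_\sigma$ solve

$$\mathcal M_z\Phi_\sigma=-\sigma\Phi_\sigma\ \text{ on }(0,\infty),\qquad\Phi_\sigma(1)=0,\quad\Phi_\sigma'(1)=-1.$$

With $J_\alpha$ and $Y_\alpha$ the Bessel functions, define

$$A(z,t)=\int_0^\infty e^{-\sigma t}\Phi_\sigma(z)\,\omega(\sigma)\,d\sigma,\qquad\omega(\sigma)=\frac q{\pi^2\sigma^2\{J_\alpha^2(2\sqrt\sigma)+Y_\alpha^2(2\sqrt\sigma)\}}.\tag{A1}$$

**Lemma A2.** *For sufficiently large $t_*$, the function $A$ is continuous on $[0,\infty)\times[t_*,\infty)$ and has the following properties.*

*(a) For $z>0$, it is smooth and $\partial_tA=\mathcal M_zA$. Its derivatives are bounded uniformly in $t$ for $z$ in compact subsets of $(0,\infty)$. Moreover, $A(1,t)=0$ and $|A|\le C(1+z)$.*

*(b) The function $A(0,t)$ is positive and decreasing, and $A(0,t)\sim ct^{-q}$ as $t\to\infty$.*

*(c) The ratio $A(z,t_*)/(1-z)$ is positive and nondecreasing, and tends to $1$ as $z\to\infty$. Its derivative is bounded away from zero on $(0,1)$.*

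**Proof.** The standard Bessel asymptotics give $\omega(\sigma)\sim c\sigma^{q-1}$ at zero and $\omega(\sigma)=O(\sigma^{-3/2})$ at infinity. Therefore,

$$I_j(t):=\int_0^\infty\sigma^je^{-\sigma t}\omega(\sigma)\,d\sigma\sim c_jt^{-q-j},\qquad j=0,1,2.$$

On compact subsets of $(0,\infty)$, Gronwall's inequality bounds $\Phi_\sigma$ and each of its derivatives by $Ce^{C\sqrt\sigma}$. This justifies differentiating (A1) and proves (a), apart from the growth bound. We now treat $z\le1$ and $z\ge1$ separately.

*The range $z\le1$.* The differential equation is equivalent to

$$\Phi_\sigma'(z)=-z^q+\sigma z^q\int_z^1w^{-q-1}\Phi_\sigma(w)\,dw.$$

Since $z^q\int_z^1w^{-q-1}dw\le1/q$, Gronwall's inequality gives, on $(0,1]$,

$$|\Phi_\sigma|,\ |\Phi_\sigma'|\le e^{\sigma/q},\qquad|\Phi_\sigma'-\Phi_0'|\le(\sigma/q)e^{\sigma/q}.$$

Thus $A$ is bounded and extends continuously to $z=0$ when $t\ge t_*>1/q$. The differential equation also gives $|\Phi_\sigma''-\Phi_0''|\le C\sigma e^{\sigma/q}$ on $[1/2,1]$. Put

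$$\gamma_\sigma(z)=\frac{\Phi_\sigma(z)}{1-z}=-\int_0^1\Phi_\sigma'(1-\theta+\theta z)\,d\theta.$$

Using the quotient on $(0,1/2]$ and the integral on $[1/2,1]$, we obtain

$$|\gamma_\sigma-\gamma_0|+|\gamma_\sigma'-\gamma_0'|\le C\sigma e^{\sigma/q}.$$

Both $\gamma_0(z)=\int_0^1(1-\theta+\theta z)^qd\theta$ and its derivative are bounded below by a positive constant on $(0,1]$. Integrating over $\sigma$ gives

$$\frac{A(z,t)}{1-z}=I_0(t)\gamma_0(z)+O(t^{-q-1}),\qquad-\partial_tA(0,t)=\frac{I_1(t)}\alpha+O(t^{-q-2}).$$

The first expansion is uniform in $z$ and remains valid after one differentiation in $z$. For large $t_*$, this proves (b), and (c) on $[0,1]$.

*The range $z\ge1$.* The diffusion with generator $\mathcal M_z$ is half the square of a Bessel process of index $-\alpha$. Let $\tau_z$ be its first hitting time of $1$ from $z$. By path continuity, $\tau_z$ is stochastically increasing in $z$. Its Laplace transform is [23,24]

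$$\Lambda_z(\zeta)=\mathbb Ee^{-\zeta\tau_z}=z^{\alpha/2}\frac{\mathsf K_\alpha(2\sqrt{\zeta z})}{\mathsf K_\alpha(2\sqrt\zeta)},$$

where $\mathsf K_\alpha$ is the modified Bessel function. Since $\alpha>1$, we have $\Lambda_z(\zeta)=1-\zeta(z-1)/q+o(|\zeta|)$ at zero. In particular, $\mathbb E\tau_z=(z-1)/q$.

We invert this transform in the classical way (cf. [25]). The function $\mathsf K_\alpha$ has no zeros in the closed right half-plane [26, Section 15.7]. By its asymptotic expansion, $\Lambda_z$ is therefore bounded and analytic off $(-\infty,0]$, with continuous limits on both sides of the cut. The Laplace transform of $t\mapsto\Pr(\tau_z>t)$ is $\{1-\Lambda_z(\zeta)\}/\zeta$, which is bounded near zero and $O(|\zeta|^{-1})$ at infinity. Folding the inversion contour onto the cut gives

$$\Pr(\tau_z>t)=\frac1\pi\int_0^\infty\frac{e^{-\sigma t}}\sigma\operatorname{Im}\bigg\{z^{\alpha/2}\frac{(J_\alpha+iY_\alpha)(2\sqrt{\sigma z})}{(J_\alpha+iY_\alpha)(2\sqrt\sigma)}\bigg\}\,d\sigma.\tag{A2}$$

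The imaginary part solves the equation for $\Phi_\sigma$ and vanishes at $z=1$. By the Wronskian identity $J_\alpha(x)Y_\alpha'(x)-J_\alpha'(x)Y_\alpha(x)=2/(\pi x)$, its derivative at $z=1$ is $\pi\sigma^2\omega(\sigma)/q$. It thus equals $-\pi\sigma^2\omega(\sigma)\Phi_\sigma(z)/q$, and (A2) becomes $\partial_tA=q\Pr(\tau_z>t)$. Since $A\to0$ as $t\to\infty$,

$$A(z,t)=-q\,\mathbb E(\tau_z-t)_+,\qquad\frac{A(z,t)}{1-z}=\frac{\mathbb E(\tau_z-t)_+}{\mathbb E\tau_z}.\tag{A3}$$

This proves $|A|\le z-1$ and the limit in (c).

For monotonicity, write $\mathcal M_zA=\partial_tA$ as $\partial_z(z^{-q}\partial_zA)=qz^{-q-1}\Pr(\tau_z>t)$. Integration gives

$$-\partial_zA(z,t)=\kappa(t)z^q+q\int_1^\infty w^{-q-1}\Pr(\tau_{wz}>t)\,dw.$$

The linear growth of $A$ forces $\kappa(t)=0$. Hence $-\partial_zA$ is nondecreasing in $z$, and so is its average $A(z,t)/(1-z)$ over $[1,z]$. □

**Lemma A3.** *Let $\psi$ be convex and continuously differentiable, with $|\psi'(u)|\le C(1+|u|)^{\gamma-1}$ for some $\gamma\in[1,\nu)$. Suppose that $u=t(\eta_j-\eta_k)$, with $t>0$, satisfies $\mathbb E_j[u(X)\psi'\{u(X)\}]=0$. Then $u$ minimizes*

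$$\mathcal R_{jk}(w)=\mathbb E_j\psi\{w(X)\}+\mathbb E_k\psi\{-w(X)\}$$

*over real affine functions $w$. It is the only minimizer if $\psi$ is strictly convex on some interval.*

**Proof.** Choose coordinates in which $\Sigma=I$ and $\mu_j=-\mu_k$ is a positive multiple of $e_1$. For $w=a+b^\top x$,

$$\mathcal R_{jk}(w)=\mathbb E_j\{\psi(a+b^\top X)+\psi(-a+b^\top X)\}.$$

This is even in $a$ and in $(b_2,\dots,b_p)$, so these partial derivatives vanish at $u$. The derivative in $b_1$ vanishes by assumption. By convexity, $u$ is a minimizer. Any other minimizer $w$ has $\psi(w)-\psi(u)-\psi'(u)(w-u)=0$ almost surely. Strict convexity on an interval then gives $w=u$ on an open slab, and hence everywhere. □

**Proof of Theorem 1.** Let $G$ have the gamma distribution with shape $\alpha$ and scale one, and put $U(a,z)=\mathbb EA(z,t_*+a/G)$. The density

$$k_a(t)=a^\alpha t^{-\alpha-1}e^{-a/t}/\Gamma(\alpha)$$

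of $a/G$ satisfies $\mathcal M_ak_a=\partial_tk_a$. By Lemma A2(a),

$$(\mathcal M_a+\mathcal M_z)U=\int_0^\infty\partial_t\{A(z,t_*+t)k_a(t)\}\,dt=0,\qquad U(a,1)=0.$$

Lemma A1 shows that (4) holds for the function $h$ below, from which we define the loss:

$$h(u)=\begin{cases}A(1-u,t_*),&u\le1,\\\mathbb EA\{0,t_*+(u-1)/G\},&u\ge1,\end{cases}\qquad\psi_\nu(u)=\int_u^\infty\frac{h(v)}v\,dv.\tag{A4}$$

By Lemma A2(b,c), $h(u)/u$ is continuous, positive and nonincreasing, with limit $1$ at $-\infty$. Dominated convergence gives $u^qh(u)\to c\,\mathbb EG^q>0$ as $u\to\infty$. Thus $\psi_\nu$ is finite and has the stated shape. In addition, $\psi_\nu''\ge c$ on $(0,1)$.

Given $y=j$, the variable $(2/\nu)(\eta_j-\eta_k)(X)$ is distributed as $a+2\sqrt a\,T$ with $a=D_{jk}/\nu$. By (4) and Lemma A3, $f_j^*-f_k^*$ is the unique minimizer of $\mathcal R_{jk}$. Finally,

$$K\mathcal L(f)=\sum_{j<k}\mathcal R_{jk}(f_j-f_k),$$

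and a sum-to-zero map is determined by its pairwise differences. □

### Appendix A.2. Proof of Theorem 2

**Lemma A4.** *In a nondegenerate model, suppose that an affine function is almost everywhere positive where the Bayes label is $j$, and almost everywhere negative where it is $k$. Then it is a positive multiple of $\eta_j-\eta_k$. Consequently, $f$ is Bayes if and only if $f=t\eta$ for some $t>0$.*

**Proof.** Since $\eta$ maps onto $\mathscr V$, there is a point at which $\eta_j=\eta_k$ exceeds all other coordinates. Near this point, the affine function has the sign of $\eta_j-\eta_k$ almost everywhere. This proves the first claim. If $f$ is Bayes, then $f_j-f_k=t_{jk}(\eta_j-\eta_k)$ for all pairs. Summing around a triangle $j,k,l$, and using the linear independence of $\eta_j-\eta_k$ and $\eta_k-\eta_l$, shows that all $t_{jk}$ are equal. □

Whiten the covariates. Reflection in the affine hull of the $\mu_k$ preserves the model, so averaging $f$ with its reflection cannot increase $\mathcal L$. To decide whether $t\eta$ is a minimizer, we may therefore take $p=K-1$.

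Put $m_l=\eta(\mu_l)=-PDe_l/2$. Given $(y,W)$, the vector $\eta(X)$ is normal with mean $m_y$ and covariance $-WPDP/2$. Let $g_y(v;D)$ be its density on $\mathscr V$ given $y$, and let $w_l(v;D)$ be the barycentric coordinates of $v$ relative to $m_1,\dots,m_K$. Define

$$R(D,t)=\sum_y\int\ell_y(tv)g_y\,dv,\qquad S_l(D,t)=\sum_y\int\nabla\ell_y(tv)\,w_lg_y\,dv.$$

Then $R=K\mathcal L(t\eta)$, and $S_l\in\mathscr V$ is the gradient of $K\mathcal L$ at $t\eta$ with respect to the value $f(\mu_l)$. In particular, $t\eta$ is a minimizer exactly when every $S_l$ vanishes.

Both $R$ and $S_l$ are real analytic on $\mathscr D\times(0,\infty)$. To see this, substitute $f=tv$, so that $\ell_y$ no longer involves the parameters. Under small complex perturbations of $(D,t)$, the quadratic expression in the Student density has real part at least $c(1+\|f\|^2)$. The integrals then converge uniformly because $\nu>1$.

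Write $\partial_{jk}$ for differentiation in the coordinate $D_{jk}=D_{kj}$.

**Lemma A5.** *For distinct $j,k,l$, we have $\partial_{jk}S_l=\partial_{jl}S_k$.*

**Proof.** Condition on $W$. For $\zeta\in\mathscr V$, put $n=e_y+W\zeta$. Exponential tilting by $\zeta$ moves the mean of $\eta(X)$ to $\sum_ln_lm_l$, so

$$\mathbb E_y\big\{w_l(\eta)e^{\zeta^\top\eta}\mid W\big\}=n_l\exp\{-n^\top Dn/(4W)\}.$$

Applying $\partial_{jk}$ replaces the factor $n_l$ by $-n_jn_kn_l/(2W)$, which is symmetric in $j,k,l$. By uniqueness of Laplace transforms, $\partial_{jk}(w_lg_y)=\partial_{jl}(w_kg_y)$ holds for the conditional normal densities. It survives averaging over $W$, since all negative moments of $W$ are finite. Integrating against $\nabla\ell_y(tv)$ completes the proof. □

**Lemma A6.** *Let $\Omega=\{D\in\mathscr D:\partial_tR(D,0+)<0\}$.*

*(a) If $t\eta$ is a minimizer for some $t>0$, then $D\in\Omega$.*

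*(b) For $D\in\Omega$, we have $\partial_t^2R>0$, and $R(D,\cdot)$ has a unique minimizer $t(D)>0$. The function $t(D)$ is real analytic.*

*(c) If $\Omega$ is nonempty, it is open and connected, and it contains a matrix $D^\circ$ with equal off-diagonal entries.*

**Proof.** Each $\ell_y$ dominates the positive part of a nonconstant affine function. Hence $R(D,t)\to\infty$ as $t\to\infty$. If (a) failed, convexity would make $R(D,\cdot)$ constant on an interval. By analyticity it would be constant on $(0,\infty)$, a contradiction.

For (b), suppose that $\partial_t^2R(D,t_1)=0$ for some $t_1>0$. For smooth, compactly supported $\chi\ge0$, put $R_\chi(t)=\int\ell_y(tv)\chi(v)\,dv$. Since $g_y>0$, both $R_\chi$ and $R-\epsilon R_\chi$ are convex for small $\epsilon>0$. Thus $R_\chi''(t_1)=0$. Applying this to all dilates of $\chi$ gives $R_\chi''=0$ on $(0,\infty)$. Every $\ell_y$ is then affine along rays from the origin, and $R$ is affine in $t$. This is impossible because $R\ge0$ and its initial slope is negative. The implicit function theorem gives the rest of (b).

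For (c), let $\xi_D$ have the distribution of $\eta(X)-m_y$, and let $\ell_y'(0;\cdot)$ be the directional derivative at zero. The function

$$\Theta(D,\theta)=\sum_y\mathbb E\,\ell_y'(0;m_y+\theta\xi_D)$$

is continuous. It is even and convex in $\theta$, hence nondecreasing for $\theta\ge0$. By homogeneity, $bD\in\Omega$ if and only if $\Theta(D,b^{-1/2})<0$.

It follows that $\Omega$ is open, is preserved by dilations with $b\ge1$, and lies in $\Omega_0=\{D\in\mathscr D:\Theta(D,0)<0\}$. The set $\Omega_0$ is convex and invariant under permutations, and a large dilation carries any compact subset of $\Omega_0$ into $\Omega$. Applying this to line segments proves connectedness. Applying it to the average of the permutations of one element gives $D^\circ$. □

**Proof of Theorem 2.** The two alternatives are clearly exclusive. Suppose that (i) fails. By Lemmas A4 and A6, the analytic functions $S_l\{D,t(D)\}$ vanish on a subset of $\Omega$ of positive measure, and hence on all of $\Omega$. Differentiating and using Lemma A5 gives

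$$(\partial_{jk}t)\,\partial_tS_l=(\partial_{jl}t)\,\partial_tS_k\quad\text{for distinct }j,k,l.\tag{A5}$$

By (C2), $S_l(D^\circ,t)=\gamma(t)Pe_l$ for a scalar function $\gamma$. Since $\partial_tR=\sum_lm_l^\top S_l$ and $\partial_t^2R>0$, we have $\gamma'\ne0$. As $K\ge3$, the vectors $\partial_tS_k$ and $\partial_tS_l$ are linearly independent at $D^\circ$, and therefore nearby. By (A5), $t(D)$ equals a constant $t_0$ near $D^\circ$. The analytic functions $S_l(\cdot,t_0)$ then vanish on all of $\mathscr D$, which is (ii).

Now assume (ii) and (C3), and put $v=Pe_1$ and $q=\nu/2-1$. A finite convex function that is bounded above on a ray is nonincreasing along every parallel ray. Hence there is $\kappa>0$ such that $\ell_1$ is nonincreasing in every direction within distance $2\kappa$ of $v$. For $u>0$ and $\|w\|\le\kappa$, this gives

$$\Psi(2u)\le\ell_1\{u(v+w)\}\le\Psi(u/2),\qquad\ell_1\{u(-v+w)\}\ge\Psi(-u/2).\tag{A6}$$

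It also gives $\Psi(u)\le\ell_1(f)\le\Psi(-u)$ for fixed $f$ and large $u$. Thus $\Psi$ is convex, nonincreasing and nonconstant, with $\Psi(\infty)=0$. In particular, $\Psi(-u)\ge cu$ for large $u$.

Take all $D_{jk}=2\rho^2$. Given $y=1$, we have $\eta(X)=\rho^2(v+\xi/\rho)$, where $\xi$ is a standard $t_\nu$ vector in $\mathscr V$. By (ii) and (C2), the function

$$H_\rho(u)=\mathbb E\,\ell_1\{u(v+\xi/\rho)\}$$

is minimized at $u=t_0\rho^2$. For $\rho\ge1$, the Student density gives

$$\mathbb E\big[(1+\|\xi\|/\rho)\mathbb 1\{\|\xi\|>\kappa\rho\}\big]\le C\rho^{-\nu},\qquad\Pr(\|\xi/\rho+2v\|\le\kappa)\ge c\rho^{-\nu}.$$

Combining these with (A6) and the Lipschitz property yields, for large $u$,

$$\max\{cu\rho^{-\nu},\ \Psi(2u)-C\rho^{-\nu}\}\le H_\rho(u)\le\Psi(u/2)+Cu\rho^{-\nu}.$$

Set $u=t_0\rho^2$, so that $u\rho^{-\nu}$ is a constant multiple of $u^{-q}$. For fixed $\epsilon>0$ and large $u$, the inequality $H_\rho(u)\le H_\rho(\epsilon u)$ gives

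$$\Psi(\epsilon u/2)\ge(c-C\epsilon)u^{-q}.$$

Choosing $\epsilon$ small proves the lower bound in (5). Since $\Psi(\infty)=0$, it also shows that $q>0$. Finally, $H_\rho(u)\le H_\rho(8u)$ gives $\Psi(2u)-\Psi(4u)\le Cu^{-q}$. Summing over $u,2u,4u,\dots$ proves the upper bound. □

### Appendix A.3. Proof of Theorem 3

**Proof.** *Upper bounds.* For $\nu>2$, use (3) with $\mathscr C_k=\{f\in\mathscr V:f_k>f_j\text{ for all }j\ne k\}$. Outside $\mathscr C_k$, we have $\ell_k\ge\psi_\nu(0)>0=\inf\ell_k$. Thus (6) holds, and Theorem 1 applies.

For any $\nu>1$, take scores $F_{jk}=-F_{kj}$, losses $\ell_j=\sum_{k\ne j}\phi_q(F_{jk})$, and regions $\mathscr C_j=\{F:F_{jk}>0\text{ for all }k\ne j\}$. Again (6) holds. The function $t\mapsto\mathbb E_j\phi_q\{t(\eta_j-\eta_k)\}$ has negative slope at zero and tends to infinity, so it has a positive minimizer. Lemma A3 shows that this scheme is Bayes consistent.

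*Separating functions.* Consider any Bayes consistent scheme, normalized so that $\inf\ell_k=0$. Choose $\delta>0$ with $\ell_k\ge\delta$ outside $\mathscr C_k$. There are affine functions $u_{jk}=-u_{kj}$ on $\mathbb R^r$ that are positive on $\mathscr C_j$ and negative on $\mathscr C_k$.

The function $x\mapsto\inf\{\ell_1(F):u_{1k}(F)=x\}$ is finite and convex. It is at least $\delta$ for $x\le0$ and has infimum zero, so its subgradients at zero are negative. Thus, for some $c_k>0$,

$$\ell_1\ge\delta-c_ku_{1k},\qquad k=2,\dots,K.\tag{A7}$$

In any nondegenerate model, Lemma A4 shows that the minimizer $F$ given by Bayes consistency satisfies

$$u_{jk}\circ F=t_{jk}(\eta_j-\eta_k),\qquad t_{jk}>0.\tag{A8}$$

Hence $F$ has rank at least $K-1$, which completes the case $\nu>2$.

Now suppose that $\nu\le2$ and $r<K(K-1)/2$. Some nontrivial combination $\sum_{j<k}\gamma_{jk}u_{jk}$ is then constant. After relabeling, $\gamma_{12}\ne0$. By (A8), $\sum_{j<k}\gamma_{jk}t_{jk}(e_j-e_k)=0$. The first coordinate of this identity gives

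$$\max_{k\ge3}t_{1k}\ge c\,t_{12},\tag{A9}$$

with $c$ independent of the model. We will show that (A9) is incompatible with optimality when classes $3,\dots,K$ are far from classes 1 and 2.

*A family of models.* Take $p=K-1$, $\Sigma=I$, $\mu_1=0$, $\mu_2=de_1$, and $\mu_k=Le_{k-1}$ for $k\ge3$. Write the noise as $\xi=(\xi_1,\xi')$. An affine map with values $v_k=F(\mu_k)$ satisfies

$$F(\mu_k+\xi)=v_k+b\xi_1+B\xi',$$

where $b=(v_2-v_1)/d$ and $B$ has columns $(v_k-v_1)/L$, $k\ge3$. Put $J(v)=\sum_k\mathbb E\ell_k(v_k+b\xi_1)$, which does not depend on $L$. By first choosing $v_k$ with small losses and then taking $d$ large, we can fix $d$ so that $\inf J<\delta/2$.

By symmetry in $\xi'$, we have $K\mathcal L(F)=J(v)+\sum_k\mathbb E\Delta_k$, where

$$\Delta_k=\tfrac12\ell_k(v_k+b\xi_1+B\xi')+\tfrac12\ell_k(v_k+b\xi_1-B\xi')-\ell_k(v_k+b\xi_1)\ge0.$$

For fixed $v$, the Lipschitz property gives $K\mathcal L(F)\to J(v)$ as $L\to\infty$. The minimum of $K\mathcal L$ therefore tends to $\inf J$. For the minimizers in (A8), it follows that

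$$\mathbb E\Delta_1\to0,\qquad\mathbb E\ell_1(v_1+b\xi_1)\le\mathbb E\ell_1\{F(\xi)\}\le\delta/2\ \text{ for large }L.\tag{A10}$$

*The contradiction.* Taking expectations in (A7) gives $\delta/2\ge\delta-c_2t_{12}d^2/2$. Thus $t_{12}$ is bounded away from zero. By (A9), so is $t_{1k}$ for some $k\ge3$, which may depend on $L$. Since $(\eta_1-\eta_k)(\xi)=L^2/2-L\xi_{k-1}$, (A7) gives

$$\ell_1\{F(\xi)\}\ge cL^2\quad\text{when }\xi_{k-1}\ge L.$$

Next, the convex function $\varphi(x)=\ell_1(v_1+bx)$ is at least $\varphi(x)$ on one of the two half-lines ending at $x$. By (A10), $\varphi(x)\Pr(\xi_1>|x|)\le\delta/2$. Since $\nu\le2$, this implies $\varphi(x)\le C(1+x^2)$, uniformly in $L$.

For a small fixed $\theta>0$ and large $L$, we conclude that $\Delta_1\ge cL^2$ on the event $\{\xi_{k-1}\ge L,\ |\xi_1|\le\theta L\}$. This event has probability at least $cL^{-\nu}$. Hence $\mathbb E\Delta_1\ge cL^{2-\nu}\ge c$, contradicting (A10). □

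### Appendix A.4. Proof of Theorem 4

**Proof.** For a sum-to-zero perturbation $\delta$, put $\mathcal E(\delta)=\mathcal L(\vartheta^*+\delta)-\mathcal L(\vartheta^*)$, and let $\mathcal E_N(\delta)$ be its empirical version. Let $\delta_k\in\mathbb R^{p+1}$ be the perturbation for class $k$. Define $\|\delta\|_*$ as the Euclidean norm of the intercepts plus the sparse group lasso norm of the slopes.

*Curvature.* Fix a pair $j,k$. Let $u=f_j^*-f_k^*$, and let $w$ be the affine function with coefficients $\delta_j-\delta_k$. Since $u$ is stationary and $\psi_\nu''\ge c$ on $(0,1)$,

$$\mathcal R_{jk}(u+w)-\mathcal R_{jk}(u)\ge c\,\mathbb E_j\big[\min(w^2,1)\mathbb 1\{1/3\le u\le2/3\}\big].$$

After centering, whitening and rotating, $u$ depends only on $x_1$ and $w$ only on $(x_1,x_2)$. By (B1), the rectangle $\{1/3\le u\le2/3,\ |x_2|\le1\}$ lies in a fixed bounded set and has side lengths bounded below. The bivariate Student density is therefore bounded below on it. For $\|\delta\|_2\le1$, the right side is thus at least $c\|\delta_j-\delta_k\|_2^2$. Summing over pairs and using convexity gives

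$$\mathcal E(\delta)\ge c\min(\|\delta\|_2^2,\|\delta\|_2).\tag{A11}$$

*The empirical process.* Apply symmetrization and the contraction inequality [27] to each ordered pair of classes, using $\|\delta_j-\delta_k\|_1\le2\|\delta\|_*$. With independent random signs $\varepsilon_i$, we obtain for any $\rho>0$

$$\mathbb E\sup_{\|\delta\|_*\le\rho}|\mathcal E_N-\mathcal E|\le C\rho\,\mathbb E\Big\|\frac1N\sum_i\varepsilon_i(1,X_i^\top)\Big\|_\infty\le C\rho\sqrt{\frac{\log p}N}.$$

For the last step, condition on all $(y_i,W_i)$. Each coordinate is then sub-Gaussian with variance proxy $CN^{-2}\sum_i(1+W_i)$, and $\mathbb EW=\nu/(\nu-2)<\infty$. For large $C_0$, Markov's inequality bounds the supremum by $\lambda\rho/2$ with probability at least $1-\epsilon$.

*Localization.* On this event, suppose that $\|\delta\|_*\le\rho$ and that the objective in (7) is no larger at $\vartheta^*+\delta$ than at $\vartheta^*$. Splitting the penalty between the variables in (B2) and the rest gives

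$$\mathcal E(\delta)+\lambda\|\delta\|_*\le\lambda\rho/2+3\lambda\sqrt{Ks}\,\|\delta\|_2.$$

For small $c_0$, (A11) bounds the last term by $\mathcal E(\delta)/2+C_1s\lambda^2$. With $\rho=4C_1s\lambda$, we get

$$\mathcal E(\delta)/2+\lambda\|\delta\|_*\le3\lambda\rho/4.$$

No such $\delta$ has $\|\delta\|_*=\rho$. By convexity, minimizers exist and all lie inside this ball. They satisfy $\mathcal E(\delta)\le Cs\lambda^2$, and hence $\|\delta\|_2^2\le Cs\lambda^2$ by (A11).

*Classification error.* Let $H$ be the $t_\nu$ distribution function. For an affine function $w$ with slope $b$, the sum of its two error probabilities on classes $j,k$ is

$$E_{jk}(w)=H\Big\{-\frac{w(\mu_j)}{\sqrt{b^\top\Sigma b}}\Big\}+H\Big\{\frac{w(\mu_k)}{\sqrt{b^\top\Sigma b}}\Big\}.$$

This is minimized at $f_j^*-f_k^*$, and by (B1) its Hessian is uniformly bounded near that point. Its excess at $\hat f_j-\hat f_k$ is therefore at most $C\|\delta\|_2^2$.

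If the Bayes label is $j$ and $\hat f$ predicts $k$, then $\hat f_j-\hat f_k$ has the wrong sign. Integrating the difference of the two class densities over each such region gives

$$\mathrm{Err}(\hat f)-\mathrm{Err}(\eta)\le\frac1K\sum_{j<k}\big\{E_{jk}(\hat f_j-\hat f_k)-E_{jk}(f_j^*-f_k^*)\big\}\le Cs\lambda^2.\qquad\square$$

## References

1. Marron, J.S.; Todd, M.J.; Ahn, J. Distance-weighted discrimination. *J. Am. Stat. Assoc.* **2007**, *102*, 1267–1271.
2. Wang, B.; Zou, H. Another look at distance-weighted discrimination. *J. R. Stat. Soc. Ser. B* **2018**, *80*, 177–198.
3. Weston, J.; Watkins, C. Support vector machines for multi-class pattern recognition. In *Proceedings of ESANN*, 1999.
4. Crammer, K.; Singer, Y. On the algorithmic implementation of multiclass kernel-based vector machines. *J. Mach. Learn. Res.* **2001**, *2*, 265–292.
5. Lee, Y.; Lin, Y.; Wahba, G. Multicategory support vector machines. *J. Am. Stat. Assoc.* **2004**, *99*, 67–81.
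6. Huang, H.; Liu, Y.; Du, Y.; Perou, C.M.; Hayes, D.N.; Todd, M.J.; Marron, J.S. Multiclass distance-weighted discrimination. *J. Comput. Graph. Stat.* **2013**, *22*, 953–969.
7. Wang, B.; Zou, H. A multicategory kernel distance weighted discrimination method for multiclass classification. *Technometrics* **2019**, *61*, 396–408.
8. Su, T.; Wang, Y.; Liu, Y.; Branton, W.G.; Asahchop, E.; Power, C.; Jiang, B.; Kong, L.; Tang, N. Sparse multicategory generalized distance weighted discrimination in ultra-high dimensions. *Entropy* **2020**, *22*, 1257.
9. Zhang, T. Statistical analysis of some multi-category large margin classification methods. *J. Mach. Learn. Res.* **2004**, *5*, 1225–1251.
10. Tewari, A.; Bartlett, P.L. On the consistency of multiclass classification methods. *J. Mach. Learn. Res.* **2007**, *8*, 1007–1025.
11. Long, P.M.; Servedio, R.A. Consistency versus realizable H-consistency for multiclass classification. In *Proceedings of ICML*, 2013.
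12. Cheng, C.; Duchi, J. Some robustness properties of label cleaning. *arXiv* **2025**, arXiv:2509.11379.
13. Awasthi, P.; Mao, A.; Mohri, M.; Zhong, Y. Multi-class H-consistency bounds. In *Proceedings of NeurIPS*, 2022.
14. Duchi, J.; Khosravi, K.; Ruan, F. Multiclass classification, information, divergence and surrogate risk. *Ann. Stat.* **2018**, *46*, 3246–3275.
15. Li, K.-C.; Duan, N. Regression analysis under link violation. *Ann. Stat.* **1989**, *17*, 1009–1052.
16. Koo, J.-Y.; Lee, Y.; Kim, Y.; Park, C. A Bahadur representation of the linear support vector machine. *J. Mach. Learn. Res.* **2008**, *9*, 1343–1368.
17. Lee, Y.; Wang, R. Does modeling lead to more accurate classification? A study of relative efficiency in linear classification. *J. Multivar. Anal.* **2015**, *133*, 232–250.
18. Molchanov, S.A.; Ostrovskii, E. Symmetric stable processes as traces of degenerate diffusion processes. *Theory Probab. Appl.* **1969**, *14*, 128–131.
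19. Caffarelli, L.; Silvestre, L. An extension problem related to the fractional Laplacian. *Commun. Partial Differ. Equ.* **2007**, *32*, 1245–1260.
20. Ramaswamy, H.G.; Agarwal, S. Convex calibration dimension for multiclass loss matrices. *J. Mach. Learn. Res.* **2016**, *17*, 1–45.
21. Cai, T.T.; Zhang, L. High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. Ser. B* **2019**, *81*, 675–705.
22. van de Geer, S.A. High-dimensional generalized linear models and the lasso. *Ann. Stat.* **2008**, *36*, 614–645.
23. Kent, J. Some probabilistic properties of Bessel functions. *Ann. Probab.* **1978**, *6*, 760–770.
24. Hamana, Y.; Matsumoto, H. The probability distributions of the first hitting times of Bessel processes. *Trans. Am. Math. Soc.* **2013**, *365*, 5237–5257.
25. Ismail, M.E.H.; Kelker, D.H. Special functions, Stieltjes transforms and infinite divisibility. *SIAM J. Math. Anal.* **1979**, *10*, 884–901.
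26. Watson, G.N. *A Treatise on the Theory of Bessel Functions*, 2nd ed.; Cambridge University Press: Cambridge, UK, 1944.
27. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
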